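# Minimax estimation of the Lévy density of latent jump factors from high-dimensional high-frequency observations

Claude

*Autonomous unpublished manuscript*

A $d$-dimensional Lévy process is observed with mesh $\Delta$ up to time $T$, where $\Delta$ decays polynomially in $T$ and $d$ is unrestricted. Its jumps lie in an unknown subspace of known, fixed dimension $r$. We estimate their Lévy density on an annulus, up to rotation. Drift and Brownian covariance are unknown but bounded in norm. The Lévy density is bounded away from the origin, has bounded fourth moment and puts non-negligible mass on the annulus. We prove an oracle inequality in which $d$ appears only through $\tau^2=\Delta+d\Delta^2/T$. On sufficiently large Sobolev balls of order $k$, the minimax squared $L^2$-risk has order $T^{-2k/(2k+r)}+(\tau^2/\log(e+T\tau^{2k+r}))^k$ while $\tau^2\log T$ is below a constant. Above a larger constant, uniform consistency is impossible. If $d\Delta^2\log T$ is small, a polynomial-time estimator attains the rate of the case $d=r$. If $T\Delta\to0$ and $d\Delta^2\gg\log^4T$, with $d$ polynomial in $T$, the bipartite planted clique conjecture excludes every uniformly consistent polynomial-time estimator.

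**Keywords:** Lévy density, jump factor model, oracle inequality, minimax rate, statistical-computational gap

**AMS Subject Classification:** 60G51, 62G07, 62C20, 62H25

## 1. Introduction

### 1.1. *Lévy processes with latent jump factors*

High-frequency inference on jumps rests on the fact that a Brownian increment is much shorter than a jump. In dimension $d$, however, a standard Brownian increment has length about $\sqrt{d\Delta}$. In a large panel, therefore, every increment may be longer than the jumps of interest. We ask how large $d$ can be before the law of the jumps is lost.

We consider the Lévy process

$$X_t=bt+\Sigma^{1/2}W_t+AZ_t\qquad(t\ge0).\tag{1}$$

Here $W$ is a $d$-dimensional Wiener process, and $A\in\mathbb R^{d\times r}$ satisfies $A^\top A=I_r$. The process $Z$ is an independent, centred, purely discontinuous Lévy process in $\mathbb R^r$ with Lévy density $f$. It may have infinite variation. All of $b,\Sigma,A,f$ are unknown, and no sparsity is assumed. For orthogonal $O$, replacing $(A,Z)$ by $(AO,O^\top Z)$ leaves $X$ unchanged, so $f$ is identified only up to rotation. The case $d=r$ is the usual multivariate model.

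### 1.2. *Methodology*

Our starting point is Ueltzhöfer and Klüppelberg (2011). Building on Figueroa-López and Houdré (2006), they proved an oracle inequality for penalised projection estimators of multivariate Lévy densities. For fixed $d$, bounded $T\Delta$ and $k>d/4$, they obtained the rate $T^{-2k/(2k+d)}$, as if all jumps were observed. Their simulations show that the domain of estimation must lie beyond the reach of the Brownian increments. Once $d\Delta$ is large, those increments reach far beyond any fixed domain.

We show that the difficulty of the problem is governed by the much smaller *effective mesh*

$$\tau^2:=\Delta+\frac{d\Delta^2}{T}.\tag{2}$$

Our estimator first finds a linear map that turns $X$ into an $r$-dimensional Lévy process. Up to rotation and a small error, this process has the jumps of $Z$, and its Brownian increments have variance $O(\tau^2)$. The map need not estimate $A$. We then apply penalised projection. Matching lower bounds show that $\tau$ is intrinsic.

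The table illustrates the results for $\Delta=T^{-2}$, that is, for $T^3$ observations. Logarithmic factors are ignored.

| Dimension $d$ | What happens beyond it |
|---|---|
| $T^2$ | Brownian increments are longer than the jumps |
| $T^3$ | No estimated direction is correlated with the range of $A$ |
| $T^4$ | No polynomial-time estimator is consistent, under the clique conjecture |
| $T^{5-2/(2k+r)}$ | The rate $T^{-2k/(2k+r)}$, attainable up to here, is lost |
| $T^5$ | Consistency is lost and the jumps are undetectable |

The rates for Lévy densities that we know of concern fixed dimension; see Comte and Genon-Catalot (2011), Duval and Mariucci (2021) and Steffen (2023). Belomestny and Trabs (2018) estimate a low-rank diffusion matrix. Jump factors in large panels are studied by Pelger (2019) and Li, Todorov and Tauchen (2019). Their factors are pervasive, so the length of a jump grows with $d$. Ours are weak in the sense of Onatski (2012). Chakraborty and Dunson (2026) study density estimation in factor models in which a growing dimension helps to resolve the latent structure.

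Several of our tools are borrowed.

- Scanning over subsets, sorting by norms and the truncated second moment method come from sparse principal components and submatrix detection (Johnstone and Lu 2009; Berthet and Rigollet 2013; Butucea and Ingster 2013). In model (1), the sparsity is in time.
- Taking the logarithm of an estimated characteristic function is the spectral method of Belomestny and Reiß (2006).
- The fourth-moment matrix in Section 4 and the low-degree calculation adapt Hopkins, Schramm, Shi and Steurer (2016) and Mao and Wein (2021). The latter found the corresponding threshold for a planted sparse vector.
- The clique reduction uses devices of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).

The main new ingredients are the calibrated reduction to $r$ dimensions with noise level $\tau$, and the proof that an unknown $A$ costs as much as a Gaussian convolution at that level.

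Section 2 constructs the estimator. Section 3 contains the oracle inequality and the minimax theorem. Section 4 treats computation. The proofs are collected in the appendix.

## 2. Penalised projection estimation

### 2.1. *The statistical problem*

We observe the $T/\Delta$ increments of $X$ on the grid of mesh $\Delta$, and put

$$L:=\log T,\qquad\kappa:=d\Delta^2.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^r)$. The $r$-th largest singular value is $\sigma_r$. Let $\mathbb D_t:=\{z\in\mathbb R^r:1-t\le|z|\le2+t\}$. The domain of estimation is $\mathbb D:=\mathbb D_0$, and the loss is the pseudometric

$$\ell(g,f):=\min_{O^\top O=I_r}\|g-f\circ O\|_{L^2(\mathbb D)}.$$

**Assumption 2.1 (polynomial mesh):** *For a fixed $a\in\,]0,1[$, we have $T^{-1/a}\le\Delta\le T^{-a}$.*

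**Assumption 2.2 (regularity of the process):** *For fixed $K\ge1$ and an integer $k\ge1$, we have $|b|\le K$, $\|\Sigma\|\le K$ and*

$$\int(|z|^2+|z|^4)f\le K,\quad f(z)\le K(1\vee|z|^{-r-2}),\quad\int_{\mathbb D}f\ge\frac1K,\quad\|f\|_{\mathcal W^{k,2}(\mathbb D_{1/2})}\le K.$$

The class of these processes is denoted by $\mathscr P(d,k)$. Assumption 2.1 is in force throughout, and $r,K,a$ are known. We also fix an integer $p\ge1$, the largest smoothness to which the estimator adapts.

Positive constants $c,C$ may change from line to line. They may depend on $r,K,a,p,k$, but never on $T,\Delta,d$. All bounds hold for $T\ge T_0$, where $T_0$ is such a constant.

### 2.2. *Reduction of the dimension*

We call $B\in\mathbb R^{d\times r}$ a *$K'$-filter* if the singular values of $B^\top A$ lie in $[1/K',K']$ and

$$|B^\top b|\le K',\qquad\Delta\|B^\top\Sigma B\|\le K'\tau^2.$$

Split the increments into five blocks of length $n:=\lfloor T/(5\Delta)\rfloor$. Let $\mathbf Y_i$ be the $d\times n$ matrix of block $i$, and let $\mathbf Y_{i,I}$ consist of its columns in $I$.

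Among all index sets $I,J$ of size $s:=\lceil5KT\rceil$, choose a pair maximising $\sigma_r(\mathbf Y_{1,I}^\top\mathbf Y_{2,J})$. Let $\mathbf U\in\mathbb R^{s\times r}$ contain the leading left singular vectors of this product, and set

$$\hat B:=T^{-1/2}\,\mathbf Y_{1,I}\mathbf U.\tag{3}$$

**Lemma 2.3 (construction of a filter):** *There are constants $K_1,c_*>0$ such that, on $\mathscr P(d,1)$ and for $\tau^2L\le c_*$, the matrix $\hat B$ is a $K_1$-filter with probability at least $1-C/T$.*

A filter $B$ distorts the jumps by the unknown matrix $B^\top A$. To remove the distortion, fix a non-negative $w_0\in C_c^\infty(\mathbb R^r\setminus\{0\})$ that equals one on $\{1/K_1\le|y|\le2K_1\}$. Put $w(y):=yw_0(y)$ and consider the Richardson extrapolation

$$\zeta:=\sum_{l=1}^p(-1)^{l-1}\binom pl\frac{X_{l\Delta}\,w(B^\top X_{l\Delta})^\top}{l\Delta}\in\mathbb R^{d\times r}.$$

Each group of $p$ increments yields an independent copy of $\zeta$. Let $\hat R_1$ and $\hat R_2$ be the averages of $\lfloor n/p\rfloor$ copies from blocks 3 and 4, respectively. Define

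$$\tilde B:=B(\hat R_1^\top B)^{-1}\Big(\tfrac12\hat R_1^\top\hat R_2+\tfrac12\hat R_2^\top\hat R_1\Big)^{1/2},\tag{4}$$

with $\tilde B:=B$ if the inverse or the root does not exist.

**Lemma 2.4 (calibration):** *Let $B$ be a non-random $K_1$-filter for a process in $\mathscr P(d,1)$, and let $\tau^2L\le c_*$ with $c_*$ sufficiently small. There are a constant $K_2$ and a random variable $\mathfrak e\ge0$ such that*

$$E\mathfrak e^2\le C(L/T+\tau^{4p}).$$

*On $\{\mathfrak e\le c\}$, the matrix $\tilde B$ is a $K_2$-filter and $\|\tilde B^\top A-O\|\le C\mathfrak e$ for some orthogonal $O$.*

We apply Equation (4) with $B=\hat B$, and denote the columns of $\tilde B^\top\mathbf Y_5$ by $y_1,\dots,y_n$.

### 2.3. *Projection estimation and model selection*

Fix smooth radial functions $\chi_0,\chi_1$ with values in $[0,1]$. The first equals one on $\mathbb D_{0.1}$ and vanishes off $\mathbb D_{0.2}$. The second equals one on $\mathbb D_{0.3}$ and vanishes off $\mathbb D_{0.4}$.

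For a constant $c_1$, put $V:=c_1L$ and $\omega^2:=1/V$. Let $\chi$ be the convolution of $\chi_0$ with $N(0,\omega^2I_r)$, and write

$$\chi(y)=\int\check\chi(v)e^{i\langle v,y\rangle}dv,\qquad\check\chi(v)=\check\chi_0(v)e^{-\omega^2|v|^2/2}.$$

The function $f_\chi:=\chi\chi_1f$ is a smooth localisation of $f$.

Let $g^*(u):=\int e^{i\langle u,y\rangle}g(y)dy$. Our sieves are $\mathbb S_m:=\{g\in L^2(\mathbb R^r):g^*(u)=0\text{ for }|u|>m\}$, with orthogonal projections $\mathcal P_m$. For a constant $c_2\ge1$, define

$$\operatorname{pen}(m):=c_2\,e^{c_2\tau^2m^2}\,\frac{m^r+L}{T},\qquad\bar m:=\max\{m\in\mathbb N:\operatorname{pen}(m)\le1\}.\tag{5}$$

Let $\hat\varphi(u):=n^{-1}\sum_je^{i\langle u,y_j\rangle}$. If $|\hat\varphi|\ge1/T$ on the ball of radius $\bar m+V$, take its continuous logarithm vanishing at the origin and set

$$\hat\theta(u):=\frac1\Delta\int_{|v|\le V}\check\chi(v)\log\hat\varphi(u+v)\,dv\qquad(|u|\le\bar m).$$

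Otherwise, set $\hat\theta:=0$. The projection estimator $\hat f_m\in\mathbb S_m$ is given by $\hat f_m^*=\hat\theta\,\mathbb 1_{\{|u|\le m\}}$. We select

$$\hat m:=\operatorname*{arg\,min}_{1\le m\le\bar m}\big\{-\|\hat f_m\|_2^2+\operatorname{pen}(m)\big\}.$$

The *penalised projection estimator* (PPE) $\hat f_{\rm pen}$ is the restriction of $\hat f_{\hat m}$ to $\mathbb D$, truncated to $[0,K]$.

## 3. Error bounds and adaptiveness

### 3.1. *Oracle inequality*

**Theorem 3.1 (oracle inequality in growing dimension):** *Let $c_1$ and then $c_2$ be sufficiently large. There are $c_*,C>0$ such that, for all $d\ge r$ with $\tau^2L\le c_*$ and all processes in $\mathscr P(d,1)$,*

$$E\,\ell^2(\hat f_{\rm pen},f)\le C\inf_{m\in\mathbb N}\Big(\|f_\chi-\mathcal P_mf_\chi\|_2^2+\operatorname{pen}(m)\Big)+C\tau^{4p}.\tag{6}$$

For $L^{1/r}\le m\le1/\tau$, the penalty has order $m^r/T$. This is the variance term for a statistician who knows $A$ and sees every jump of $Z$.

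### 3.2. *Estimation of Sobolev-type smooth Lévy densities*

Define the minimax risk and the candidate rate by

$$\mathcal R:=\inf_{\hat f}\sup_{\mathscr P(d,k)}E\,\ell^2(\hat f,f),\qquad\rho(\tau):=T^{-\frac{2k}{2k+r}}+\Big(\frac{\tau^2}{\log(e+T\tau^{2k+r})}\Big)^k.$$

The following is our main result.

**Theorem 3.2 (minimax rate):** *Let $1\le k\le p$ and $K\ge K_0(r,k)$. There are constants $0<c_*<C_*$ such that the following holds for all $d\ge r$.*

*(i) If $\tau^2L\le c_*$, the risk of the PPE on $\mathscr P(d,k)$ is at most $C\rho(\tau)$.*

*(ii) If $\tau^2L\le C_*$, then $\mathcal R\ge c\rho(\tau)$.*

*(iii) If $\tau^2L\ge C_*$, then $c\le\mathcal R\le C$.*

The order of $\mathcal R$ is thus determined for every $d$ outside a window of constant ratio around $T/(\Delta^2\log T)$. Across that window, it rises from $(\log T)^{-2k}$ to a constant. The PPE does not use $k$. Comparing the two terms of $\rho$ gives the exact range in which neither sampling nor dimension affects the rate.

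**Corollary 3.3 (rate of continuous observation):** *In the setting of Theorem 3.2, $\mathcal R=O(T^{-2k/(2k+r)})$ if, and only if,*

$$\Delta=O\big(T^{-2/(2k+r)}\big)\qquad\text{and}\qquad d=O\big(T^{1-2/(2k+r)}\Delta^{-2}\big).$$

Part (iii) follows from a stronger statement. A *reference density* is an even, bounded, non-zero $f\ge0$ with bounded support and $\int|z|^2f\le1$. Let $\mathbb P_0$ be the law of the sample when $X=W$. Let $\mathbb P_f$ be its law when $X=W+AZ$ and the isometry $A$ is uniformly distributed.

**Proposition 3.4 (undetectable jumps):** *For every reference density $f$ there is a constant $C_f$ such that $\|\mathbb P_f-\mathbb P_0\|_{\rm TV}\to0$ as $T\to\infty$, uniformly in $d\ge C_fT/(\Delta^2L)$.*

**Remark 1:** In the model defining $\mathbb P_f$, every unit vector $\hat e$ computed from the sample satisfies $E|A^\top\hat e|^2\le CT/(d\Delta)$. Corollary 3.3 therefore covers dimensions in which $f$ is estimated at the best possible rate, although every estimated direction is asymptotically orthogonal to the jumps.

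## 4. Computation

We count arithmetic operations on real numbers and allow sampling from fixed laws. The integrals in Section 2.3 have fixed dimension and polynomially bounded range, and can be evaluated by quadrature. Only the search over $I,J$ in Equation (3) is expensive. There are two substitutes.

(a) Let $I$ and $J$ index the $s$ longest columns of $\mathbf Y_1$ and $\mathbf Y_2$.

(b) With $Y_j,Y_j'$ denoting the columns of $\mathbf Y_1,\mathbf Y_2$, let $\hat B$ consist of orthonormal eigenvectors for the $r$ largest eigenvalues of $\sum_j(|Y_j|^2-|Y_j'|^2)Y_jY_j^\top$.

**Theorem 4.1 (polynomial-time estimation):** *Let $k\le p$. With substitute (a), inequality (6) holds if $\kappa L\le c$. With substitute (b), it holds if $(1+\kappa)L^3\le\sqrt{T\Delta}$ and, additionally, $\int_{|z|>1}e^{|z|/K}f\le K$. In both cases, the risk of a process in $\mathscr P(d,k)$ is at most $C\rho(\sqrt\Delta)$, the rate for $d=r$.*

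Up to logarithms, this covers $d\le\Delta^{-2}(1\vee\sqrt{T\Delta})$. We give two results on what lies beyond.

In the *bipartite planted clique problem*, one observes an $n_1\times n_2$ matrix of independent fair bits. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is set to one. We use the conjecture on this problem (see Brennan and Bresler 2020, Section 2) in the following form. If $n_1,n_2$ are polynomial in each other and $k_i=o(\sqrt{n_i})$ for $i=1,2$, then no randomised polynomial-time test has a sum of error probabilities eventually below $1/3$.

Let $\mathbb P_f^\circ$ be defined like $\mathbb P_f$, but with $\Sigma=I_d-A(\int zz^\top f)A^\top$.

**Theorem 4.2 (computational lower bounds):** *Let $T\to\infty$.*

*(i) Suppose that $T\Delta\to0$, $\kappa/L^4\to\infty$, $d$ is polynomially bounded in $T$, and $K\ge K_0(r,k)$. Under the bipartite planted clique conjecture, no polynomial-time estimator is uniformly consistent on $\mathscr P(d,k)$.*

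*(ii) Let $f$ be a reference density and suppose that $D_T^3(1\vee\sqrt{T\Delta})/\kappa\to0$. Then, uniformly over polynomials $\pi$ of degree at most $D_T$ in the increments,*

$$|E_{\mathbb P_f^\circ}\pi-E_{\mathbb P_0}\pi|\le o(1)\sqrt{\operatorname{Var}_{\mathbb P_0}\pi}.$$

For $T\Delta\to0$ and under the conjecture, efficient estimation thus passes from the rate of continuous observation to inconsistency within logarithmic factors of $d=\Delta^{-2}$. The statistical limit is larger by a factor of about $T$. For larger $T\Delta$, part (ii) matches Theorem 4.1 up to logarithms when $D_T$ is polylogarithmic, but it concerns polynomial statistics only.

## References

Belomestny, D., and Reiß, M. (2006), "Spectral calibration of exponential Lévy models," *Finance Stoch.*, 10, 449–474.

Belomestny, D., and Trabs, M. (2018), "Low-rank diffusion matrix estimation for high-dimensional time-changed Lévy processes," *Ann. Inst. H. Poincaré Probab. Statist.*, 54, 1583–1621.

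Berthet, Q., and Rigollet, P. (2013), "Complexity theoretic lower bounds for sparse principal component detection," in *Proceedings of COLT*.

Brennan, M., and Bresler, G. (2020), "Reducibility and statistical-computational gaps from secret leakage," arXiv:2005.08099.

Brennan, M., Bresler, G., and Huleihel, W. (2018), "Reducibility and computational lower bounds for problems with planted sparse structure," in *Proceedings of COLT*.

Butucea, C., and Ingster, Y.I. (2013), "Detection of a sparse submatrix of a high-dimensional noisy matrix," *Bernoulli*, 19, 2652–2688.

Chakraborty, S., and Dunson, D. (2026), "Factor-assisted density estimation: when ambient dimension enables oracle rates," arXiv:2610.20944.

Comte, F., and Genon-Catalot, V. (2011), "Estimation for Lévy processes from high frequency data within a long time interval," *Ann. Statist.*, 39, 803–837.

Duval, C., and Mariucci, E. (2021), "Spectral-free estimation of Lévy densities in high-frequency regime," *Bernoulli*, 27, 2649–2674.

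Figueroa-López, J.E., and Houdré, C. (2006), "Risk bounds for the non-parametric estimation of Lévy processes," *IMS Lecture Notes Monogr. Ser.*, 51, 96–116.

Hopkins, S.B., Schramm, T., Shi, J., and Steurer, D. (2016), "Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors," in *Proceedings of STOC*.

Johnstone, I.M., and Lu, A.Y. (2009), "On consistency and sparsity for principal components analysis in high dimensions," *J. Amer. Statist. Assoc.*, 104, 682–693.

Li, J., Todorov, V., and Tauchen, G. (2019), "Jump factor models in large cross-sections," *Quant. Econ.*, 10, 419–456.

Ma, Z., and Wu, Y. (2015), "Computational barriers in minimax submatrix detection," *Ann. Statist.*, 43, 1089–1116.

Mao, C., and Wein, A.S. (2021), "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

Massart, P. (2000), "About the constants in Talagrand's concentration inequalities for empirical processes," *Ann. Probab.*, 28, 863–884.

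Onatski, A. (2012), "Asymptotics of the principal components estimator of large factor models with weakly influential factors," *J. Econom.*, 168, 244–258.

Pelger, M. (2019), "Large-dimensional factor modeling based on high-frequency observations," *J. Econom.*, 208, 23–42.

Steffen, M.F. (2023), "Estimating a multivariate Lévy density based on discrete observations," arXiv:2305.14315.

Tropp, J.A. (2012), "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 12, 389–434.

Ueltzhöfer, F.A.J., and Klüppelberg, C. (2011), "An oracle inequality for penalised projection estimation of Lévy densities from high-frequency observations," *J. Nonparametr. Statist.*, 23, 967–989.

## Appendix A. Proofs

Besides Gaussian concentration and Bernstein's inequality, we use three bounds for a sum $S$ of independent centred terms $\xi_j$ of norm at most $R$.

- **Bennett.** For real terms of total variance at most $v$, we have $P(|S|>x)\le2\exp(-\frac{x}{2R}\log(1+Rx/v))$. The same holds for compensated Poisson integrals with jumps bounded by $R$.
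- **Talagrand** (Massart 2000). In a Hilbert space, $\|S\|\le C(E\|S\|+\sqrt{vx}+Rx)$ with probability at least $1-e^{-x}$, where $v=\sup_{\|e\|=1}\sum_jE\langle e,\xi_j\rangle^2$.
- **Matrix Bernstein** (Tropp 2012). For symmetric $d\times d$ matrices, $\|S\|\le C(\sqrt{vx}+Rx)$ with probability at least $1-2de^{-x}$, where $v=\|\sum_jE\xi_j^2\|$.

By Assumption 2.1, $\log n\asymp\log(1/\Delta)\asymp L$, and $\Delta L^j\to0$ for every $j$. For any given $c$, we have $e^{-c/\tau^2}\le\Delta^2$ if $\tau^2L\le c_*$ and $c_*$ is small enough.

### A.1. *Proof of Lemma 2.3*

Write $\mathbf Y_i=A\mathbf Z_i+\mathbf E_i$. The columns $z_j$ of $\mathbf Z_i$ are copies of $Z_\Delta$, and those of $\mathbf E_i$ have law $N(\Delta b,\Delta\Sigma)$.

*i) The jumps.* We have $f\le K$ on $\mathbb D$ and $\int_{\mathbb D}f\ge1/K$. Hence there is a positive $c_0\le1/2$ such that $\{z\in\mathbb D:|\langle e,z\rangle|\ge2c_0\}$ has $f$-mass at least $1/(2K)$ for every unit vector $e$. In particular,

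$$\int_{\mathbb D}zz^\top f(z)dz\succeq cI_r.\tag{A1}$$

With probability at least $c\Delta$, exactly one jump of $Z$ up to time $\Delta$ falls in $\mathbb D$, and it falls in the set above. The remainder of $Z_\Delta$ is independent of the jumps in $\mathbb D$ and has second moment at most $C\Delta$. Its norm is thus at most $c_0$ with probability at least $1/2$. It follows that

$$E[Z_\Delta Z_\Delta^\top;\,1/2\le|Z_\Delta|\le3]\succeq c\Delta I_r.$$

Moreover, $E|Z_\Delta|^2\le K\Delta$ and $E|Z_\Delta|^4\le C\Delta$. By Chebyshev's inequality, with probability at least $1-C/T$, both blocks satisfy

$$\|\mathbf Z_i\|_F^2\le CT,\qquad\#\{j:|z_j|\ge\tfrac14\}\le s,\qquad\sum_{|z_j|\ge1/2}z_jz_j^\top\succeq cTI_r.\tag{A2}$$

*ii) The noise.* Let $g,g'$ be independent standard Gaussian vectors and $\Gamma$ a fixed matrix. With probability at least $1-3e^{-x}$,

$$|\Gamma g|\le\|\Gamma\|_F+\|\Gamma\|\sqrt{2x},\qquad|g^\top\Sigma g'|\le C(\sqrt{dx}+x).$$

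For each index set of size $s$, take a $1/4$-net of the corresponding unit sphere. Together these nets have at most $\binom ns9^s\le e^{CTL}$ points. Apply a union bound with $x=CTL$. With probability at least $1-C/T$, for all $I,J$ and $\Gamma\in\{A^\top,b^\top,\Sigma^{1/2}\}$,

$$\|\Gamma\mathbf E_{i,I}\|\le C\sqrt\Delta\big(\|\Gamma\|_F+\sqrt{TL}\big),\qquad\|\mathbf E_{1,I}^\top\mathbf E_{2,J}\|\le C\Delta\big(\sqrt{dTL}+TL\big).\tag{A3}$$

The drift terms are absorbed because $|b|\le K$. From Equations (A2) and (A3),

$$\max_{I,J}\|\mathbf Y_{1,I}^\top\mathbf Y_{2,J}-\mathbf Z_{1,I}^\top\mathbf Z_{2,J}\|\le CT\tau\sqrt L.\tag{A4}$$

*iii) The filter.* If $I,J$ contain all indices with $|z_j|\ge1/2$ in their blocks, then Equation (A2) gives $\sigma_r(\mathbf Z_{1,I}^\top\mathbf Z_{2,J})\ge cT$. For small $c_*$, Equation (A4) yields

$$\sigma_r(\mathbf Y_{1,I}^\top\mathbf Y_{2,J})\ge cT/2.\tag{A5}$$

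The maximising pair therefore satisfies Equation (A5).

Take any pair satisfying Equation (A5). By Equation (A4), $\sigma_r(\mathbf U^\top\mathbf Z_{1,I}^\top\mathbf Z_{2,J})\ge cT/4$. Since $\|\mathbf Z_i\|\le C\sqrt T$, the singular values of $T^{-1/2}\mathbf Z_{1,I}\mathbf U$ lie in $[c,C]$. By Equation (A3), this matrix differs from $A^\top\hat B$ by at most $C\sqrt{\Delta L}$. Finally, Equations (A2) and (A3) give $|\hat B^\top b|\le C$ and

$$\Delta\|\hat B^\top\Sigma\hat B\|\le\frac\Delta T\|\Sigma^{1/2}\mathbf Y_{1,I}\|^2\le\frac{C\Delta}T(T+d\Delta+\Delta TL)\le C\tau^2.\qquad\square$$

### A.2. *Proof of Lemma 2.4*

Put $M:=B^\top A$, $S:=B^\top\Sigma B$, $U:=B^\top X$ and

$$H:=\int z\,w(Mz)^\top f(z)dz=\Big(\int zz^\top w_0(Mz)f(z)dz\Big)M^\top.$$

By Equation (A1), the singular values of $H$ lie in $[c,C]$. Define

$$\mathfrak e:=\|\hat R_1^\top B-H^\top M^\top\|+\|\hat R_1^\top\hat R_2-H^\top H\|.$$

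If $\mathfrak e=0$, then $A^\top\tilde B=(H^\top)^{-1}(H^\top H)^{1/2}$, which is orthogonal. Inversion and the square root are Lipschitz near these well-conditioned matrices. This proves the assertions on $\{\mathfrak e\le c\}$, and it remains to bound $E\mathfrak e^2$.

*i) Bias.* Let $Q_th(y):=Eh(y+U_t)$. For $h\in C_c^\infty(\mathbb R^r)$,

$$\frac{E[X_th(U_t)]}t=b\,Q_th(0)+\Sigma B\,Q_t\nabla h(0)+A\int z\big(Q_th(Mz)-Q_th(0)\big)f(z)dz.\tag{A6}$$

For $h=e^{i\langle u,\cdot\rangle}$, this follows by differentiating the characteristic function of $X_t$ at $Bu$. Fourier inversion gives the general case.

Let $h$ be a component of $w$. It vanishes on a ball $\{|y|\le\epsilon_0\}$. At $t=0$, the right-hand side of Equation (A6) is thus the corresponding column of $AH$. Hence that column of $AH-E\zeta$ is the right-hand side of Equation (A6) with $Q_t$ replaced by

$$\mathcal Q:=(\mathrm{Id}-Q_\Delta)^p=(-1)^p\int_{[0,\Delta]^p}Q_{t_1+\dots+t_p}\mathcal A^p\,dt,$$

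where $\mathcal A$ is the generator of $U$.

Write $\mathcal A=\mathcal A_0+\mathcal A_1$ with $\mathcal A_0=\frac12\operatorname{tr}(S\nabla^2)$. We have $\|S\|\le C\tau^2/\Delta$ and $\|\mathcal A_1h\|_{C^j}\le C\|h\|_{C^{j+2}}$. Therefore $\|\mathcal Qh\|_{C^1}\le C\tau^{2p}$.

The Gaussian tail bound and Chebyshev's inequality give

$$P(|U_t|>\epsilon_0)\le C\Delta\qquad(t\le p\Delta).\tag{A7}$$

The function $\mathcal A_0^p\nabla h$ vanishes on $\{|y|\le\epsilon_0\}$, and $\|(\mathcal A^p-\mathcal A_0^p)\nabla h\|_\infty\le C(\tau^2/\Delta)^{p-1}$. With Equation (A7), we get $|\mathcal Q\nabla h(0)|\le C\Delta\tau^{2p-2}$. Since $\|\Sigma B\|+\|S\|\le C\tau^2/\Delta$, we conclude that

$$\|E\zeta-AH\|+\|B^\top(E\zeta-AH)\|\le C\tau^{2p}.\tag{A8}$$

*ii) Variance.* If $g$ is standard normal and $P(\Omega')\le C\Delta$, then $E[g^2;\Omega']\le C\Delta L$. By Equation (A7), for every $e\in\mathbb R^d$,

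$$E|\zeta^\top e|^2\le C\big(\langle e,b\rangle^2+L\,e^\top\Sigma e+|A^\top e|^2/\Delta\big).$$

The covariance matrix of each column of $\hat R_i$ is therefore dominated by

$$\Gamma:=\frac CT(\Delta bb^\top+\Delta L\Sigma+AA^\top).$$

Since $\tau^2L\le1$,

$$\|\Gamma\|+\|B^\top\Gamma B\|\le C/T,\qquad\operatorname{tr}\Gamma^2\le C(1+\kappa L^2)/T^2\le CL/T.$$

For independent vectors $x,y$ with covariances dominated by $\Gamma$,

$$\operatorname{Var}\langle x,y\rangle\le(|Ex|^2+|Ey|^2)\|\Gamma\|+\operatorname{tr}\Gamma^2.$$

Together with Equation (A8), these bounds give $E\mathfrak e^2\le C(L/T+\tau^{4p})$. $\square$

### A.3. *Proof of Theorem 3.1*

The loss is bounded. By Lemmas 2.3 and 2.4 and Markov's inequality, at a cost of $C(L/T+\tau^{4p})$ we may assume that $\hat B$ is a $K_1$-filter and that $\mathfrak e$ is below a small constant. We condition on the first four blocks.

Now let $M,S,U,\mathcal A$ refer to $\tilde B$. The Lévy density of $U$ is $f_M:=|\det M|^{-1}f\circ M^{-1}$. Put $g:=\chi\chi_1f_M$. The cut-offs are radial and $f$ is bounded in $\mathcal W^{1,2}(\mathbb D_{1/2})$, so

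$$\|g-f_\chi\circ O^\top\|_2\le C\mathfrak e.\tag{A9}$$

The characteristic function of $y_j$ is $\varphi=e^{\Delta\psi}$, where $\psi(u)=-u^\top Su/2+\psi_1(u)$ and

$$\Delta\|S\|\le C\tau^2,\quad|\nabla\psi_1(u)|\le C(1+|u|),\quad\|\nabla^2\psi_1\|\le C,\quad|\operatorname{Re}\psi_1(u)|\le C|u|^2.$$

In particular, $|\varphi(u)|^{-1}\le e^{C\tau^2|u|^2}$.

We write $\mathcal E_m$ for any quantity of the form $Ce^{C\tau^2m^2}$ with constants independent of $c_2$. We choose $c_1$ large, then $c_2$ large, and then $c_*$ small. Thus $\tau^2/\omega^2\le c_1c_*$ is as small as needed. For $|u|\le m$,

$$\int(1+|v|^2)|\check\chi(v)|\,e^{C\tau^2(|u|^2+|v|^2)}dv\le\mathcal E_m,\tag{A10}$$

and the region $|v|>V$ contributes at most $T^{-c_1/4}\mathcal E_m\le\Delta\mathcal E_m$.

*i) Bias.* Gaussian tails give

$$\|\chi-\chi\chi_1\|_{C^2}+\sup_{\mathbb D}|\chi-1|\le CT^{-cc_1}.\tag{A11}$$

With $e_u:=e^{i\langle u,\cdot\rangle}$, we have $\mathcal A(\chi e_u)(0)=\int\check\chi(v)\psi(u+v)dv$ and $\mathcal A(\chi\chi_1e_u)(0)=g^*(u)$. Hence, for $|u|\le\bar m\le T$,

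$$\Big|\int_{|v|\le V}\check\chi(v)\psi(u+v)dv-g^*(u)\Big|\le C\Delta^{-1}(1+|u|^2)T^{-cc_1}\le\frac1T.$$

*ii) Linearisation.* By Markov's inequality, $\hat\varphi-\varphi$ is $T$-Lipschitz with probability at least $1-C/T$. Apply Hoeffding's inequality on a grid of spacing $1/(nT)$. With probability at least $1-C/T$,

$$\sup_{|u|\le2T}|\hat\varphi(u)-\varphi(u)|\le C\sqrt{L/n}.$$

We have $\tau^2\bar m^2\le L/c_2$ and $\tau^2V^2\le c_*c_1^2L$. Therefore $|\varphi|\ge T^{-1/4}$ on the ball of radius $\bar m+V$. On that ball, $|\hat\varphi/\varphi-1|\le1/2$, and so

$$|\log\hat\varphi-\Delta\psi-(\hat\varphi/\varphi-1)|\le|\hat\varphi/\varphi-1|^2.$$

By Equation (A10), uniformly in $|u|\le m\le\bar m$,

$$\hat\theta(u)-g^*(u)=\frac1{n\Delta}\sum_{j=1}^n\big(G_u(y_j)-EG_u(y_j)\big)+O(\mathcal E_mL/T),\tag{A12}$$

where

$$G_u(y):=\int_{|v|\le V}\check\chi(v)\frac{e^{i\langle u+v,y\rangle}}{\varphi(u+v)}dv.$$

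*iii) Localisation.* Clearly $|G_u|\le\mathcal E_m$. We claim that

$$|G_u(y)|\le\Delta\mathcal E_m\qquad(y\notin\mathbb D_{0.3},\ |u|\le m).\tag{A13}$$

By the remark after Equation (A10), we may extend the integral to all $v$. Put $F:=e^{-\Delta\psi_1}$. Then $\|\nabla^2F(u)\|\le C\Delta(1+\tau^2|u|^2)|F(u)|$, so

$$F(u+v)=F(u)+\nabla F(u)^\top v+O\big(\Delta|v|^2e^{C\tau^2(|u|^2+|v|^2)}\big).$$

The remainder contributes at most $\Delta\mathcal E_m$.

For the other two terms, put $\Omega:=\omega^2I_r-\Delta S$. Its eigenvalues lie in $[\omega^2/2,\omega^2]$. Let $\gamma_\Omega$ be the density of $N(0,\Omega)$, extended to an entire function. Expanding $(u+v)^\top S(u+v)$ shows that these terms are bounded by

$$\mathcal E_m\max_{|\alpha|\le1}\big|(\partial^\alpha\chi_0*\gamma_\Omega)(y-i\Delta Su)\big|.$$

Now $|\gamma_\Omega(x+i\eta)|=\gamma_\Omega(x)e^{\eta^\top\Omega^{-1}\eta/2}$. For $\eta=-\Delta Su$, the exponent is at most $C\tau^2m^2$. Since $y$ has distance at least $0.1$ from the support of $\chi_0$, the last display is at most $\mathcal E_mT^{-cc_1}$. This proves Equation (A13).

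*iv) Concentration.* Fix a small constant $\eta_0>0$. Consider first the event that $Z$ has no jump longer than $\eta_0$ in the sampling interval. Bennett's inequality and the Gaussian tail bound show that its intersection with $\{y_1\in\mathbb D_{0.3}\}$ has probability at most $C\Delta^2$. On the complementary event, $y_1$ has a sub-probability density bounded by $C\Delta\sup_{|z|>\eta_0}f(z)\le C\Delta$.

Regard $G_\cdot(y)$ as an element of $L^2(\{|u|\le m\})$. For a unit vector $e$ of this space, Minkowski's inequality in $v$ and Plancherel's theorem in $u$ give $\int|\langle e,G_\cdot(y)\rangle|^2dy\le\mathcal E_m$. Combining this with Equation (A13) and the preceding paragraph, we obtain

$$\|G_\cdot(y)\|^2\le m^r\mathcal E_m,\quad E\|G_\cdot(y_1)\|^2\le\Delta m^r\mathcal E_m,\quad E|\langle e,G_\cdot(y_1)\rangle|^2\le(\Delta+\Delta^2m^r)\mathcal E_m.$$

Apply Talagrand's inequality with $x=2L$ in Equation (A12), and take a union bound over $m\le\bar m$. With probability at least $1-C/T$,

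$$\|\hat f_m-\mathcal P_mg\|_2^2\le\mathcal E_m\frac{m^r+L}T\le\frac{\operatorname{pen}(m)}4\qquad(m\le\bar m).\tag{A14}$$

*v) Model selection.* Fix $m\le\bar m$ and put $m':=m\vee\hat m$. The definition of $\hat m$ gives

$$\|\hat f_{\hat m}-g\|_2^2\le\|\mathcal P_mg-g\|_2^2+2\langle\hat f_{m'}-\mathcal P_{m'}g,\hat f_{\hat m}-\mathcal P_mg\rangle+\operatorname{pen}(m)-\operatorname{pen}(\hat m).$$

By Equation (A14), the middle term is at most

$$\operatorname{pen}(m')+\tfrac12\|\hat f_{\hat m}-g\|_2^2+\tfrac12\|\mathcal P_mg-g\|_2^2.$$

Hence $\|\hat f_{\hat m}-g\|_2^2\le3\|g-\mathcal P_mg\|_2^2+4\operatorname{pen}(m)$.

The projection $\mathcal P_m$ commutes with rotations, and truncation to $[0,K]$ does not increase the loss. Equations (A9) and (A11), Lemma 2.4 and the bound $L/T\le\operatorname{pen}(m)$ now give inequality (6) for $m\le\bar m$. For $m>\bar m$ the bound is trivial, because $\operatorname{pen}(m)>1$. $\square$

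### A.4. *Proof of Theorem 3.2(i)*

The derivatives of $\chi\chi_1$ are bounded uniformly in $T$. Thus $\|f_\chi-\mathcal P_mf_\chi\|_2^2\le Cm^{-2k}$. Put

$$\vartheta:=T\tau^{2k+r},\qquad\Lambda:=\log(e+\vartheta).$$

If $\vartheta\le1$, take $m=\lfloor T^{1/(2k+r)}\rfloor$. Then $\tau m\le1$ and $\operatorname{pen}(m)\le Cm^{-2k}$.

If $\vartheta>1$, take $m=\lfloor\tau^{-1}\sqrt{\Lambda/(2c_2)}\rfloor$. Then $m\ge cL$. This is clear if $\tau\le L^{-2}$; otherwise $\Lambda\ge L/2$ and $1/\tau\ge\sqrt L$. Consequently,

$$m^{2k}\operatorname{pen}(m)\le C\Lambda^{k+r/2}(e+\vartheta)^{1/2}/\vartheta\le C.$$

In both cases $m^{-2k}\le C\rho(\tau)$. Finally, $\tau^{4p}\le(\tau^2/L)^k\le C\rho(\tau)$. $\square$

### A.5. *Proof of Theorem 3.2(ii)*

We keep $\vartheta$ and $\Lambda$ from Appendix A.4. Let $\varepsilon>0$ be a small constant, which may depend on $C_*$. Set

$$(l,h):=\begin{cases}(1,\ T^{-1/(2k+r)})&\text{if }\vartheta\le1,\\ \big(\lceil2\Lambda\rceil,\ \varepsilon\tau/\sqrt{\lceil2\Lambda\rceil}\big)&\text{if }\vartheta>1.\end{cases}$$

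Then $h^{2k}\asymp\rho(\tau)$ and $l\le CL$. Moreover, $lh$ is small if $\varepsilon$ is small.

*i) The hypotheses.* Choose a smooth $f_0\ge0$, supported in $\mathbb D_{1/2}$, with

$$f_0(z)=1+\sum_{i=1}^rz_i\varrho_i(|z|)\qquad(z\in\mathbb D).$$

Here the $\varrho_i$ are smooth, non-zero, bounded by $1/4$ and disjointly supported in $]1,1.2[$.

Fix a cube in $\{1.3<|z|<2\}$. Place in it $N\asymp1/(lh^r)$ disjoint cells with sides $(l+1)h,h,\dots,h$. Fix a non-zero $\beta\in C_c^\infty(]0,1[^r)$ with $0\le\beta\le1$. Let $\beta_i$ be $\beta(\cdot/h)$, translated to the corner of cell $i$. Define

$$g_i:=\gamma\sum_{j=0}^l(-1)^{l-j}\binom lj\beta_i(\cdot-jhe_1),\qquad\gamma^2:=\varepsilon^2h^{2k}\,l\Big/\binom{2l}l,$$

and $f_\theta:=f_0+\sum_i\theta_ig_i$ for $\theta\in[-1,1]^N$. The translates have disjoint supports. Hence

$$\int g_i=0,\qquad|g_i|\le\varepsilon,\qquad N\|g_i\|_2^2\asymp\varepsilon^2h^{2k},\qquad\|f_\theta\|_{\mathcal W^{k,2}(\mathbb R^r)}\le C(r,k).$$

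The mass $\lambda:=\int f_\theta$ does not depend on $\theta$.

Restriction to $\{1\le|z|\le1.2\}$ shows that $\|f_\theta-f_{\theta'}\circ O\|_{L^2(\mathbb D)}\ge c\|O-I_r\|$ for orthogonal $O$. The Sobolev bound gives $\|f_{\theta'}\circ O-f_{\theta'}\|_2\le C\|O-I_r\|$. By the triangle inequality,

$$\ell(f_\theta,f_{\theta'})\ge c\|f_\theta-f_{\theta'}\|_2.\tag{A15}$$

Let $(Z^1,\dots,Z^r)$ be a compound Poisson process with Lévy density $f_\theta$. Put $d':=d-r+1$ and

$$X:=W+(\xi Z^1,Z^2,\dots,Z^r),\qquad\xi\in\mathbb R^{d'}.$$

If $d\le T/\Delta$, take $\xi=e_1$. Otherwise, draw $\xi$ from $N(0,I_{d'}/d')$.

With probability $1-o(1)$, we have $||\xi|-1|\le T^{-1/2}$. On this event, $X$ belongs to $\mathscr P(d,k)$ for $K\ge K_0$. Its Lévy density is $f_\theta$ rescaled by $|\xi|$ in the first coordinate. This differs from $f_\theta$ by $O(T^{-1/2})=o(h^k)$ in $L^2$.

*ii) A more informative experiment.* Fix an integer $q>1/a$. The law of the jump times does not depend on $\theta$. With probability $1-o(1)$, there are $\nu\le2\lambda T$ jumps and at most $q$ in each sampling interval. Condition on such jump times.

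The jumps $z_1,\dots,z_\nu$ are independent with density $f_\theta/\lambda$. Let $x\in\mathbb R^\nu$ collect their first coordinates, and put $\delta:=\Delta/q$. We reveal their other coordinates, together with the vectors $\xi x_j+\sqrt\delta\,W_j'$, where the $W_j'$ are independent standard Gaussian vectors. The original sample can be simulated from these data by summing and adding independent noise.

Let $p_x$ be the joint density of the revealed vectors given $x$, with $\xi$ integrated out. We shall show that the Fisher information $\mathcal I$ for each $\theta_i$ satisfies

$$\mathcal I\le C\varepsilon^2\qquad\text{on }[-1,1]^N,\tag{A16}$$

with $C$ independent of $\varepsilon$. If $\vartheta\le1$, revealing all jumps gives $\mathcal I\le CT\|g_i\|_2^2\le C\varepsilon^2$. So let $\vartheta>1$.

*iii) Summation by parts.* Let $\nabla_j$ be the forward difference of step $h$ in $x_j$. A change of variables gives

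$$\int g_i(z_j)\,p_x\,dx_j=\gamma\int\beta_i(z_j)\,\nabla_j^lp_x\,dx_j.$$

The score for $\theta_i$ is therefore the conditional expectation, given the data, of

$$\sum_jw_j\frac{\nabla_j^lp_x}{p_x},\qquad w_j:=\frac{\gamma\beta_i(z_j)}{f_\theta(z_j)}\ge0.$$

By Jensen's inequality,

$$\mathcal I\le E\sum_{j,j'}w_jw_{j'}\Gamma_{jj'}(x).\tag{A17}$$

Here $\Gamma_{jj'}$ is the difference of order $l$ and step $h$ in each variable, taken at $(0,0)$, of

$$\Psi_{jj'}(s,t):=\int\frac{p_{x+se_j}\,p_{x+te_{j'}}}{p_x}.$$

We claim that $\Psi_{jj'}$ extends holomorphically to a neighbourhood of $\{|s|,|t|\le3lh\}$, and that on this set

$$|\log\Psi_{jj}|\le C\varepsilon^2l,\qquad|\log\Psi_{jj'}|\le Cl^2/T\quad(j\ne j').\tag{A18}$$

Note that $|s|^2$ and $|t|^2$ are at most $9\varepsilon^2l\tau^2$ there.

If $d\le T/\Delta$, then $\tau^2\le2\Delta$ and $\log\Psi_{jj'}=\mathbb 1_{\{j=j'\}}st/\delta$. The claim follows.

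If $d>T/\Delta$, then $\tau^2\le2\kappa/T$. Now $p_x$ is the density of $d'$ independent $N(0,C_x)$ vectors, where $C_x:=\delta I_\nu+xx^\top/d'$. Put $x^s:=x+se_j/2$ and

$$E_1:=C_x^{-1/2}(C_{x+se_j}-C_x)C_x^{-1/2}=\frac s{d'}\,C_x^{-1/2}\big(e_j(x^s)^\top+x^se_j^\top\big)C_x^{-1/2}.$$

Define $x^t$ and $E_2$ in the same way from $t$ and $j'$. Since $|x|^2\le CT$,

$$\|E_1\|_F^2+\|E_2\|_F^2\le\frac{C\varepsilon^2l\tau^2T}{d^2\Delta^2}\le\frac{C\varepsilon^2l}d=o(1).$$

For real $s,t$, a Gaussian integral gives $\Psi_{jj'}=\det(I_\nu-E_1E_2)^{-d'/2}$. This formula provides the holomorphic extension. Expanding the logarithm yields the first bound in Equation (A18), and also

$$\log\Psi_{jj'}=\frac{d'}2\operatorname{tr}(E_1E_2)+O(l^2/d).$$

With $G:=C_x^{-1}=\delta^{-1}\big(I_\nu-xx^\top/(d'\delta+|x|^2)\big)$, we have

$$\operatorname{tr}(E_1E_2)=\frac{2st}{d'^2}\Big[(e_j^\top Ge_{j'})\big((x^s)^\top Gx^t\big)+(e_j^\top Gx^t)(e_{j'}^\top Gx^s)\Big].$$

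Let $j\ne j'$. The coordinates of $x$ are bounded and $d'\delta\ge cT$. Hence $|e_j^\top Ge_{j'}|\le C/(\delta T)$, while $|(x^s)^\top Gx^t|\le CT/\delta$. The vector $\delta Gx$ is $x$ times a scalar in $[0,1]$, so the last two factors are at most $C/\delta$ each. Thus $d'|\operatorname{tr}(E_1E_2)|\le C|st|/\kappa\le Cl/T$. As $d\ge T$, the claim is proved.

A difference of order $l$ in each variable equals $h^{2l}$ times an average of $\partial_s^l\partial_t^l$ over $[0,lh]^2$. By Cauchy's estimate on discs of radius $2lh$, it is at most $4^{-l}$ times the supremum of the function on the polydisc. Apply this to $\Psi_{jj}$ and to $\Psi_{jj'}-1$. For small $\varepsilon$, we get $|\Gamma_{jj}|\le1$ and $|\Gamma_{jj'}|\le C/T$.

The $w_j$ are independent and $Ew_j^2\le C\gamma^2h^r$. Using $\binom{2l}l\ge2^l$, $h\le\tau$ and $l\ge2\Lambda$ in Equation (A17), we arrive at

$$\mathcal I\le CT\gamma^2h^r\le C\varepsilon^2\vartheta\,l\,2^{-l}\le C\varepsilon^2.$$

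This is Equation (A16).

*iv) Conclusion.* Integrate the derivative of the root density along an edge of the cube. For small $\varepsilon$, Equation (A16) shows that neighbouring vertices of $\{-1,1\}^N$ give laws at Hellinger distance, and hence total variation distance, at most $1/2$.

Under the uniform prior, each coordinate of $\theta$ is therefore misclassified with probability at least $1/4$. This is Assouad's argument. The exceptional events in i) and ii) reduce the expected Hamming error by only $o(N)$.

Given $\hat f$, choose a vertex $\hat\theta$ minimising $\ell(\hat f,f_{\hat\theta})$. Then $\ell(f_{\hat\theta},f_\theta)\le2\ell(\hat f,f_\theta)$. By Equation (A15),

$$\mathcal R\ge cN\|g_1\|_2^2-C/T\ge c\rho(\tau).\qquad\square$$

### A.6. *Proofs of Proposition 3.4, Theorem 3.2(iii) and Remark 1*

Constants may now depend on the reference density $f$. Let $\lambda=\int f$, let $q$ be as in Appendix A.5, and let $z_j$ be the increments of $Z$. Let $\Omega_0$ be the event that $Z$ has at most $2\lambda T$ jumps, with at most $q$ in each interval. Since $P(\Omega_0)\to1$, we may condition $\mathbb P_f$ on $\Omega_0$.

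Mark an independent copy by tildes and put $R:=\sum_j\tilde z_jz_j^\top$. The second moment of the likelihood ratio under $\mathbb P_0$ is

$$P(\Omega_0)^{-2}E\big[\exp(\operatorname{tr}(A^\top\tilde AR)/\Delta);\,\Omega_0\cap\tilde\Omega_0\big].$$

A uniform unit vector $e\in\mathbb R^d$ satisfies $E\exp\langle e,v\rangle\le\exp(|v|^2/(2d))$. Hölder's inequality over the columns of $A$ thus bounds the expectation by $Ee^\Xi$, where

$$\Xi:=\frac r{2\kappa}\|R\|_F^2\,\mathbb 1_{\Omega_0\cap\tilde\Omega_0}.$$

On $\Omega_0\cap\tilde\Omega_0$, we have $\|R\|_F\le CT$. Also, $R$ is unchanged there if increments containing more than $q$ jumps are set to zero. After this truncation, each entry of $R$ is a sum of independent, bounded, symmetric variables of total variance at most $CT\Delta$.

By concavity, $\log(1+cx/(T\Delta))\ge cxL/T$ for $0\le x\le CT$. Bennett's inequality therefore gives

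$$P(\|R\|_F>x,\ \Omega_0\cap\tilde\Omega_0)\le Ce^{-cx^2L/T}\qquad(x>0).$$

If $\kappa\ge C_fT/L$ with $C_f$ large, then $Ee^{2\Xi}\le C$ and $E\Xi\le CT\Delta/\kappa\le C\Delta L\to0$. Hence $Ee^\Xi\to1$, which proves Proposition 3.4.

Fix a smooth radial reference density $f_1$ that is positive on $\mathbb D$ and supported in $\mathbb D_{1/2}$. For $K\ge K_0$, all $tf_1$ with $t\in[1/2,1]$ satisfy Assumption 2.2. If $\tau^2L\ge C_*$, then $\kappa\ge C_*T/(2L)$. For large $C_*$, the total variation distance between $\mathbb P_{f_1}$ and $\mathbb P_{f_1/2}$ thus tends to zero. Since $\ell(f_1,f_1/2)>0$, we get $\mathcal R\ge c$. The zero estimator gives $\mathcal R\le C$.

For Remark 1, compare the joint law of $A$ and the sample with the product of the uniform law and $\mathbb P_0$. By convexity, their Kullback–Leibler divergence is at most $\sum_jE|z_j|^2/(2\Delta)\le T/(2\Delta)$. Under the product law, $E\exp(cd|A^\top\hat e|^2)\le C$. The variational formula for the divergence gives $cd\,E|A^\top\hat e|^2\le T/(2\Delta)+C$. $\square$

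### A.7. *Proof of Theorem 4.1*

In both cases $\tau^2\le2(\Delta+1/T)$. Hence $\tau^2L\to0$ and $\rho(\tau)\le C\rho(\sqrt\Delta)$. It suffices to show that the substitute satisfies Lemma 2.3, with $K_1$ enlarged if necessary.

Write an increment as $Y_j=Az_j+\epsilon_j$. Then

$$|Y_j|^2=|z_j+A^\top\epsilon_j|^2+|(I_d-AA^\top)\epsilon_j|^2.$$

The last term has a mean $\mu_0\le Cd\Delta$ that does not depend on $j$. Outside an event whose probability is below any prescribed power of $1/T$, Bernstein's inequality gives, for all $j$,

$$|A^\top\epsilon_j|\le C\sqrt{\Delta L},\qquad\big||(I_d-AA^\top)\epsilon_j|^2-\mu_0\big|\le C(\sqrt{\kappa L}+\Delta L).\tag{A19}$$

*(a)* Let $\kappa L\le c$. By Equation (A19), every increment with $|z_j|\ge1/2$ is longer than every increment with $|z_j|<1/4$. By Equation (A2), the sets $I,J$ contain all indices of the first kind. Thus Equation (A5) holds, and Appendix A.1 applies.

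*(b)* Let $\xi_j:=(|Y_j|^2-|Y_j'|^2)Y_jY_j^\top$. For a unit vector $e$, expansion in cumulants gives

$$e^\top(E\xi_j)e=\operatorname{Cov}(|Y_j|^2,\langle e,Y_j\rangle^2)=\Delta\int|z|^2\langle A^\top e,z\rangle^2f(z)dz+O(\Delta^2).$$

The remainder is uniform in $d$. It consists of $2\Delta^2|\operatorname{Cov}(X_1)e|^2$ and of terms containing the mean $\Delta b$ together with a second or third cumulant.

The exponential moment gives $|z_j|\le CL$ outside an event of the same small probability. With Equation (A19), we may therefore truncate $\xi_j$ to the event

$$\big||Y_j|^2-|Y_j'|^2\big|\le CL^2\sqrt{1+\kappa},\qquad|Y_j|^2\le C(1+\kappa)/\Delta.$$

By the Cauchy–Schwarz inequality, this changes $\sum_jE\xi_j$ by $o(1)$. Since $\|EY_jY_j^\top\|\le C\Delta$, the matrix Bernstein inequality applies with

$$R\le CL^2(1+\kappa)^{3/2}/\Delta,\qquad v\le CTL^4(1+\kappa)^2/\Delta,\qquad x=CL.$$

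Under $(1+\kappa)L^3\le\sqrt{T\Delta}$, the deviation is $O(T/\sqrt L)$. With probability at least $1-C/T$, therefore,

$$\Big\|\sum_j\xi_j-n\Delta\,A\Big(\int|z|^2zz^\top f\Big)A^\top\Big\|=o(T).$$

By Equation (A1) and the Davis–Kahan theorem, $\sigma_r(\hat B^\top A)\ge1/2$. As $\hat B^\top\hat B=I_r$, the other filter conditions hold as well. $\square$

### A.8. *Proof of Theorem 4.2*

*(i)* Let $f_1$ be as in Appendix A.6 and $\lambda:=\int f_1$. Draw $t$ uniformly from $[1/2,1]$. Take a clique instance with

$$n_1=\lfloor d/r\rfloor,\quad n_2=T/\Delta,\quad k_1=\lceil9rL^2/\Delta\rceil,\quad k_2=\lceil\lambda T(T\Delta)^{-1/4}\rceil.$$

Then $k_1^2/n_1\asymp L^4/\kappa\to0$ and $k_2^2/n_2\asymp\sqrt{T\Delta}\to0$. Denote the planted rows and columns by $S_1$ and $S_2$. We transform the instance in three steps.

1. Let $\pi_1$ be $N(1/L,1)$ conditioned on $]-\infty,L/4]$. Its density is at most twice the standard normal density, so $\pi_0:=2N(0,1)-\pi_1$ is a probability law. Replace each bit $i$ by a draw from $\pi_i$. Fair bits become standard normal. Planted entries become $N(1/L,1)$, up to a total variation error of $k_1k_2e^{-cL^2}\to0$.

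2. Append $r-1$ independent standard normal variables to each entry. Apply an orthogonal matrix whose first column is $r^{-1/2}(1,\dots,1)^\top$. This gives $r$ matrices with independent noise and planted mean $1/(L\sqrt r)$.

3. For each column $j$, draw $\zeta_j$ from $f_1/\lambda$ with probability $t\lambda T/k_2$, and put $\zeta_j=0$ otherwise. In copy $i$, multiply column $j$ by $\zeta_{j,i}L\sqrt{r/(k_1\Delta)}\in[-1,1]$ and add noise to restore unit variance. Stack the copies and pad with noise to $d$ rows. Multiply by $\sqrt\Delta$ and apply a uniform rotation of $\mathbb R^d$.

Under the null hypothesis, the output has law $\mathbb P_0$ and is independent of $t$.

Under the alternative, column $j$ has mean $A\zeta_j\mathbb 1_{\{j\in S_2\}}$ for a uniform isometry $A$. The non-zero means occupy uniformly chosen distinct positions. Their number is binomial, and its law is within $t\lambda T/k_2\to0$ of the Poisson law with mean $t\lambda T$. In the Lévy model, two jumps share an interval with probability $O(T\Delta)\to0$. The output is therefore within $o(1)$ of $\mathbb P_{tf_1}$ in total variation.

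Suppose that $\hat f$ is uniformly consistent and runs in polynomial time. Decide for the alternative if

$$\big|\|\hat f\|_{L^2(\mathbb D)}-t\|f_1\|_{L^2(\mathbb D)}\big|\le\eta.$$

The error probability under the alternative tends to zero. Under the null hypothesis, it is at most $C\eta$. For small $\eta$, this contradicts the conjecture.

*(ii)* Let $x_j$ be the increments divided by $\sqrt\Delta$. They are standard Gaussian under $\mathbb P_0$. For polynomials, put $\|\sum_\alpha c_\alpha t^\alpha\|_{\rm H}^2:=\sum_\alpha\alpha!\,c_\alpha^2$. Consider the generating function

$$\Phi(t):=E_{\mathbb P_f^\circ}\exp\sum_j\big(\langle t_j,x_j\rangle-|t_j|^2/2\big),$$

and let $\Phi_m$ be its homogeneous part of degree $m$. Expanding $\pi$ in Hermite polynomials and applying the Cauchy–Schwarz inequality, we see that it suffices to prove $\sum_{1\le m\le D_T}\|\Phi_m\|_{\rm H}^2\to0$.

By the Lévy–Khintchine formula, $\Phi(t)=E_A\prod_jG(A^\top t_j)$, where

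$$\log G(s)=\Delta\int\Big(\cosh\frac{\langle s,z\rangle}{\sqrt\Delta}-1-\frac{\langle s,z\rangle^2}{2\Delta}\Big)f(z)dz.$$

Write $G(s)=\sum_m\langle G_m,s^{\otimes m}\rangle$ with symmetric tensors $G_m$. Then $G_0=1$ and $G_1=G_2=G_3=0$. The tensor of order $m$ in $\log G$ has norm at most $\Delta(C/\sqrt\Delta)^m$. An integer $m$ has at most $2^m$ compositions, so the same bound, with a larger $C$, holds for $G_m$ when $m\ge1$.

The parts of $\Phi$ with different degree vectors $(m_j)$ in $(t_j)$ are orthogonal. If $\sum_jm_j=m$, such a part has squared norm

$$E_{A,\tilde A}\prod_jm_j!\,\big\langle G_{m_j},(A^\top\tilde A)^{\otimes m_j}G_{m_j}\big\rangle\le m!\,E\|A^\top\tilde A\|^m\prod_j|G_{m_j}|^2.$$

The entries of $A^\top\tilde A$ are sub-Gaussian with variance factor $1/d$. Thus $E\|A^\top\tilde A\|^m\le(Cm/d)^{m/2}$. In a non-vanishing part, at most $m/4$ of the $m_j$ are non-zero. Hence

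$$\|\Phi_m\|_{\rm H}^2\le m^m\Big(\frac{Cm}{d\Delta^2}\Big)^{m/2}\sum_{1\le l\le m/4}\Big(\frac T\Delta\Big)^l\Delta^{2l}\le\Big(\frac{Cm^3(1\vee\sqrt{T\Delta})}\kappa\Big)^{m/2}.$$

By assumption, the sum of these terms over $1\le m\le D_T$ tends to zero. $\square$
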